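\documentclass[a4paper,11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\title{Round Efficient Exclusive Prefix-Sums Algorithms with Asymptotically
  Optimal Operator Load\\ (for Almost All Processor Counts)}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  An exclusive scan gives each of $p$ ranked processors the sum, under
  an associative operator $\oplus$, of the inputs of its predecessors.
  In the doubling algorithms for one-ported message-passing systems,
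  the busiest processors apply $\oplus$ about once per communication
  round or more. We ask how many applications are really needed when
  the number $q$ of rounds is given. For fixed schedules on a fully
  connected system, and for $p\leq(1-(\log_2 p)^{-1/6})2^q$, the answer is
  \[
    \frac{p}{2^{q+1}}\log_2 p\pm O(\log^{5/6}p),
  \]
  both for the busiest and for the average processor. The same holds
  for the number of messages. The condition admits the optimal
  $q=\ceil{\log_2 p}$ for all but a vanishing fraction of the processor
  counts, and then between a quarter and a half of an application per
  round is asymptotically necessary and sufficient. With the number of
  rounds of Tr\"aff's $123$-doubling algorithm it admits all large $p$,
  and the rate lies between $3/16$ and $3/8$. Our algorithm sends one
  vector per message and needs no commutativity. It moves a running
  doubling computation between processors in the manner of a
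  counterflow heat exchanger, at a vanishing fraction of the cost of a
  round. For the busiest processor, some gap between $p$ and $2^q$ is
  shown to be necessary. The algorithm is of asymptotic interest only.
\end{abstract}

\section{Introduction}

Prefix sums are among the basic collective operations of parallel
computing~\cite{Blelloch89}. Processors with ranks $r=0,\ldots,p-1$
each hold a vector $V_r$, and an associative, not necessarily
commutative operator $\oplus$ on such vectors is given. The result
$W_r$ required at processor $r$ comes in two variants, known in
MPI~\cite{MPI} as \textsf{MPI\_Scan} and \textsf{MPI\_Exscan}:
\begin{itemize}
\item the \emph{inclusive} scan, $W_r=V_0\oplus\cdots\oplus V_r$ for $r\geq 0$;
\item the \emph{exclusive} scan, $W_r=V_0\oplus\cdots\oplus V_{r-1}$ for $r\geq 1$.
\end{itemize}

We work in the fully connected, one-ported model. An algorithm is a
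schedule of communication rounds $1,\ldots,q$ that does not depend on
the input values. In a round, a processor may send one message and
receive one message. Before and after each round, it may apply
$\oplus$ to pairs of vectors that it holds. Vectors are not split, and
storing and copying them is free. The \emph{load} of a processor is
the number of times it applies $\oplus$.

Straight doubling~\cite{HillisSteele86,KoggeStone73} solves the
inclusive problem in the optimal $\ceil{\log_2 p}$ rounds with one
application per round. Shifting the vectors by one rank turns this
into an exclusive scan, but takes another round.
Tr\"aff~\cite{Traff25} observed that most of this round can be saved.
His $123$-doubling algorithm takes
$\ceil{\log_2(p-1)+\log_2\frac{4}{3}}$ rounds and still has about one
application per round. He later generalized it to
$q=\ceil{\log_2(p-1)-\log_2(1-2^{-q'})}$ rounds with load at most
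$q+q'-2$, for a parameter $q'\geq 1$, and gave a second, round-optimal
algorithm with one or two applications per round~\cite{Traff26}. Both
papers take one application per round as the goal, and ask whether the
remaining overhead can be removed.

The total number of applications has been studied mostly for circuits.
With unbounded fan-out, $O(p)$ gates suffice at minimum
depth~\cite{LadnerFischer80}, and the exact number is known for powers
of two~\cite{Sergeev13}. One-ported communication is closer to bounded
fan-out. There, $k$ additional levels allow $O(p+2^{-k}p\log p)$
gates, by doubling on a sparse subset of the
positions~\cite{HanCarlson87}, and Carlson and
Sugla~\cite{CarlsonSugla90} prove lower bounds of this form. Related
trade-offs between rounds and messages are known for
gossiping~\cite{CzumajGasieniecPelc98}. These results suggest the
order of magnitude of the total load. They do not determine its
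leading constant, which is what separates the scan algorithms above,
nor how evenly it can be shared among the processors.

In this note, we ask whether one application per round is the right
goal: what is the smallest possible load for given $p$ and $q$?
Throughout, we write
\[
  \lambda=\log_2 p\qquad\text{and}\qquad\rho=p/2^q .
\]
In Section~\ref{sec:algorithm}, we give an algorithm in which every
processor has load at most $\rho\lambda/2+O(\lambda^{5/6})$, provided
that $p$ is large and
\begin{equation}
  \label{eq:slack}
  \rho\leq 1-\lambda^{-1/6}.
\end{equation}
In Section~\ref{sec:lower}, we show that the average load of any
algorithm is at least $\rho\lambda/2-O(1)$. With the number of rounds
of the $123$-doubling algorithm, \eqref{eq:slack} holds for all large
$p$, and the load drops by an asymptotic factor between $8/3$ and
$16/3$. With $q=\ceil{\log_2 p}$, it holds for all but a fraction
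$O(q^{-1/6})$ of the $p$ between $2^{q-1}$ and $2^q$, and the load
drops by an asymptotic factor of at least $2$. When $p$ is very close
to $2^q$, we show that the last processor must have a higher load.

The algorithm starts from Tr\"aff's observation that a shift costs
only part of a round if it is overlapped with doubling. We show that a
large doubling computation can be relocated to arbitrary idle
processors for an arbitrarily small part of a round. The order in
which we pair up groups of processors is borrowed from thermodynamics,
where it is used to nearly swap the temperatures of two bodies by
pairwise equilibration of their
parts~\cite{MishchenkoPshenichka17,CzartowskiOliveiraKorzekwa23}. As a
by-product, the shift that distinguishes the two scans can be replaced
by any permutation of the results, within the same bounds.

Load measures the computing effort that a scan takes from each
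processor, and should not be confused with latency. The last result
always depends on a chain of at least $\log_2(p-1)$ applications, and
our algorithm has at most $q+1$ parallel computation steps. Its
lower-order terms are far too large for existing machines, so we
report no experiments.

\section{Algorithm}
\label{sec:algorithm}

It is convenient to allow empty sums. An empty sum is never sent, and
combining a vector with it is just a copy. The schedule determines
which sums are empty, so $\oplus$ needs no neutral element.

We first detach the invariant of straight doubling from the processor
ranks. For vectors $X_0,\ldots,X_{n-1}$ and integers $z<n$ and
$s\geq 0$, define the \emph{window}
\[
  X(z,s)=\oplus_{i=\max(0,z-s+1)}^{z}X_i ,
\]
which is empty if $s=0$ or $z<0$. By associativity,
\begin{equation}
  \label{eq:window}
  X(z-s,s')\oplus X(z,s)=X(z,s+s').
\end{equation}
A \emph{lane} of \emph{length} $\ell\leq n$ and \emph{width} $s$
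consists of $\ell$ distinct processors of arbitrary ranks, at positions
$z=0,\ldots,\ell-1$, with the invariant that position $z$ holds
$X(z,s)$. Any $\ell$ idle processors form a lane of width $0$. By
\eqref{eq:window}, each of the following operations takes one round
and at most one application of $\oplus$ per processor.
\begin{itemize}
\item A lane of width $s$ \emph{doubles}. Position $z$ receives the
  window of position $z-s$, if $z-s\geq 0$, and adds it from the left.
  The width becomes $2s$. For $s=0$ nothing is done.
\item Two disjoint lanes of equal length and of widths $s$ and $s'$
  \emph{meet}. Position $z$ of the first receives from position $z-s$
  of the second, and position $z$ of the second receives from position
  $z-s'$ of the first, whenever these positions exist. Each adds the
  received window from the left. Both widths become $s+s'$.
\end{itemize}

A lane of width $1$ can hand its work to idle processors by meeting a
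lane of width $0$. The new lane then has width $1$ where doubling
would have given $2$, so a full round is lost. If the new lane next
meets a second old lane, which has meanwhile doubled, it has width $3$
instead of $4$. This is the step behind the $123$-doubling
algorithm~\cite{Traff25}, and continuing it gives the widths
$2^{q'}-1$ of~\cite{Traff26}. For our purpose it is too wasteful,
since several old lanes are spent on one new lane. We therefore reuse
what remains in the old lanes.

A \emph{bundle} is a list of $R$ disjoint lanes of equal length. To
\emph{move} a bundle, we take $R$ new lanes of that length and of
width $0$ on other processors, and run $2R-1$ rounds. In round $k$ of
the move, old lane $i$ meets new lane $j$ whenever $i+j-1=k$, for
$1\leq i,j\leq R$. No lane has two partners in a round, and the lanes
without a partner double. Afterwards, the old lanes are discarded. For
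example, with $R=2$ and old widths $1,1$, the new widths are $1,0$,
then $3,1$, and finally $6,4$. Plain forwarding and two doublings
would have given $4,4$.

To analyze a move, divide all widths after $k$ rounds by $2^k$.
Doubling leaves such a scaled width unchanged, and a meeting replaces
two scaled widths by their mean. Consider a token that starts on old
lane $i$ and, at every meeting of its current lane, chooses the old or
the new lane by a fair coin. Let $\mu_{ij}$ be the probability that it
ends on new lane $j$. The distribution of the token obeys the same
linear rule as the scaled widths. Hence, old widths $s_1,\ldots,s_R$
give the new widths
\[
  s'_j=2^{2R-1}\sum_{i=1}^{R}\mu_{ij}s_i .
\]
Write $(i,j)$ for the meeting of old lane $i$ with new lane $j$. The
first meeting of the token is $(i,1)$. Choosing the old lane increases
the second index of its next meeting by one, and choosing the new lane
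increases the first. The token thus ends on an old lane exactly if it
chooses ``old'' $R$ times before it has chosen ``new'' $R-i+1$ times.
This has probability $\Pr[Y\leq R-i]$, where $Y$ counts the outcomes
``new'' before the $R$th ``old'' in an infinite sequence of coin
tosses. As a sum of $R$ independent geometric variables, $Y$ has mean
$R$ and variance $2R$. Therefore
\[
  \sum_{i=1}^{R}\Bigl(1-\sum_{j=1}^{R}\mu_{ij}\Bigr)
  =\sum_{k=0}^{R-1}\Pr[Y\leq k]
  =\mathbb{E}\max(R-Y,0)
  =\tfrac12\,\mathbb{E}|Y-R|\leq\sqrt{R/2}.
\]
A residue of this order is known from the thermodynamic setting,
see~\cite[Lemma~1]{CzartowskiOliveiraKorzekwa23}. Note also that
taking means never increases the largest scaled width, that unscaled
widths never decrease, and that every new lane meets an old one. This
proves the following lemma.

\begin{lemma}
  \label{lem:move}
  If a bundle with positive widths $s_1,\ldots,s_R\leq\sigma$ is
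  moved, the new widths $s'_1,\ldots,s'_R$ depend only on the old
  widths, are positive and at most $2^{2R-1}\sigma$, and satisfy
  \[
    \sum_{j=1}^{R}s'_j\geq
    2^{2R-1}\Bigl(\sum_{i=1}^{R}s_i-\sigma\sqrt{R/2}\Bigr).
  \]
\end{lemma}

The plan is now as follows. We cut the ranks into cells of $N=2^a$
processors. The first $a$ rounds produce $N$ copies of each cell sum,
enough to start $N$ lanes over the cell sums. In the last $a$ rounds,
each cell adds up at most $N$ windows that cover the cells before it.
In the $M=q-2a$ rounds between, the lanes grow to a width of nearly
$2^M$. One lane can then supply the windows for nearly $2^M$
consecutive cells. Since there are about $\rho N2^M$ cells, about
$\rho N$ lanes suffice. Each lane can be cut off at the last cell it
supplies, which on average halves its length. Only about $\rho p/2$
processors are therefore needed at a time. We use moves to share this
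work evenly, and to bring the windows to the cells that need them.

We now fix the parameters. Let $p$ be large, let \eqref{eq:slack}
hold, and assume for the moment also that $\rho\geq\lambda^{-1/6}$. Set
\[
  E=\ceil{4\lambda^{1/6}},\quad R=5E^4,\quad a=\ceil{\log_2(3RE)},\quad
  N=2^a,\quad M=q-2a,
\]
and $H=M-(3E-1)(2R-1)$. Then $\rho\leq 1-4/E$ and $a=O(\log\lambda)$.
Since $\lambda\leq q\leq\lambda+\frac16\log_2\lambda\leq\lambda+a$, we
have $\lambda-O(\lambda^{5/6})\leq H\leq\lambda$. For large $p$, it
follows that $\floor{H/E}>a$ and $p>N$.

All bundles start with $R$ lanes of width $1$ and follow the same
timetable. It has $E$ \emph{stays}, during which all lanes just
double. Each stay has $\floor{H/E}$ or $\ceil{H/E}$ rounds, with $H$
rounds in total. There is one move between any two consecutive stays,
and there are $2E$ moves after the last stay. This makes exactly $M$
rounds. All bundles end with the same positive widths
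$s_1,\ldots,s_R$, no matter which processors they have visited. After
$k$ rounds, every width is at most $2^k$. The sum of the widths of a
bundle, divided by $2^k$, is initially $R$ and does not change during
a stay. By Lemma~\ref{lem:move}, it drops by at most $\sqrt{R/2}$ in a
move. As $3E\sqrt{R/2}=3R/(\sqrt{10}E)<R/E$, we obtain
\begin{equation}
  \label{eq:S}
  S=s_1+\cdots+s_R\geq(1-1/E)R2^M .
\end{equation}

Let $n=\ceil{p/N}-1$. For $0\leq c\leq n$, \emph{cell} $c$ consists of
the processors $r$ with $\floor{r/N}=c$. Only cell $n$ can have fewer
than $N$ processors. The lanes work on the cell sums
$X_c=V_{cN}\oplus\cdots\oplus V_{cN+N-1}$ for $0\leq c<n$. We use
$K=\ceil{n/S}$ bundles, where the lanes of bundle $b=1,\ldots,K$ have
length $\ell_b=\min(bS,n)$. From $n<p/N=\rho N2^M$, from $3R\leq N/E$,
and from \eqref{eq:S}, we get
\begin{equation}
  \label{eq:K}
  (K+2)R\leq\frac{nR}{S}+3R\leq\frac{\rho N}{1-1/E}+\frac{N}{E}
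  \leq\Bigl(\rho+\frac{2}{E}\Bigr)N\leq N .
\end{equation}
A \emph{slot} $(b,j,z)$ is position $z<\ell_b$ of lane $j$ of bundle
$b$. Since $(K-1)S<n$, the number $w$ of slots satisfies
\begin{equation}
  \label{eq:w}
  w=R\Bigl(\frac{K(K-1)}{2}S+n\Bigr)\leq\frac{(K+2)Rn}{2}
  \leq\Bigl(\frac{\rho}{2}+\frac{1}{E}\Bigr)p
  \leq\Bigl(\frac12-\frac1E\Bigr)p .
\end{equation}
A \emph{placement} assigns the slots to $w$ distinct processors. All
bundles can be moved simultaneously from one placement to another
whenever the two use disjoint sets of processors.

The \emph{first phase} is the standard hypercube exchange in every
cell. For $k=0,\ldots,a-1$, two processors whose indices in the cell
differ exactly in bit $k$ exchange the sums over their aligned blocks
of $2^k$ processors, and both add the two sums in index order. After
$a$ rounds, every processor of a cell $c<n$ holds $X_c$. Processor $r$
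of cell $c$ also keeps the at most $a$ vectors that it received from
lower-ranked partners. Their blocks partition the ranks
$cN,\ldots,r-1$, so it can later compute
\[
  P_r=V_{cN}\oplus\cdots\oplus V_{r-1}
\]
with fewer than $a$ applications. This is also true in cell $n$, where
exchanges with missing processors are omitted, because the block of a
lower-ranked partner is always complete. The \emph{initial placement}
puts slot $(b,j,z)$ on processor $zN+(b-1)R+j-1$. By \eqref{eq:K},
this processor belongs to cell $z$, and so it holds $X_z=X(z,1)$. All
lanes thus have width $1$, as required.

The \emph{third phase} runs in disjoint groups $G_1,\ldots,G_n$ of $N$
processors each. Group $G_c$ is cell $c$, except that $G_n$ is filled
up to size $N$ with processors of cell $0$. Its task is to compute
$Q_c=X_0\oplus\cdots\oplus X_{c-1}$. Extend the final widths
periodically by $s_{i+R}=s_i$, and let $t_i=s_1+\cdots+s_i$ with
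$t_0=0$. For a given $c$, let $z=c-1$ and $b=\floor{z/S}+1$, so that
$b\leq K$ and $z<\ell_b$. The windows
\[
  X(z-t_{i-1},s_i)\qquad\text{for all $i\geq 1$ with $t_{i-1}\leq z$}
\]
cover $X_0,\ldots,X_z$ from right to left, without gaps or overlaps.
There are at most $bR\leq N$ of them, because $t_{bR}=bS>z$. At the
end of the timetable, the $i$th window is held by slot
$(b,j,z-t_{i-1})$ with $j\equiv i\pmod R$. The \emph{final placement}
puts this slot on the member of $G_c$ with index $N-i$.

No slot is claimed twice. Indeed, if $(b,j,y)$ is claimed for $z$ and
$i$, then $z=y+t_{i-1}\equiv y+t_{j-1}\pmod S$ and $(b-1)S\leq z<bS$.
This determines $z$, and then also $i$, since the widths are positive.
The unclaimed slots are put on arbitrary, distinct remaining
processors, and their final windows are ignored. Each group now
performs a hypercube exchange, in which the members without a claimed
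slot contribute empty sums. After $a$ rounds, all members of $G_c$
hold $Q_c$. Processor $r$ of cell $c\geq 1$ finishes with
$W_r=Q_c\oplus P_r$, and processor $r$ of cell $0$ with $W_r=P_r$.
These are the exclusive prefix sums.

The \emph{second phase} follows the timetable, and must lead from the
initial to the final placement. Let $A_0$ and $Z$ be the processor
sets of these two placements. For the placements in between, we only
specify the sets, and assign the slots to them arbitrarily. Arrange
all processors on a cycle with places $0,\ldots,p-1$ such that $A_0$
takes the first $w$ places. Stay $e$, for $0\leq e<E$, uses the set
$A_e$ at places $ew,\ldots,(e+1)w-1$ modulo $p$, as in wrap-around
scheduling~\cite{McNaughton59}. Consecutive sets are disjoint since
$2w\leq p$. By \eqref{eq:w}, the number of stays in which a given
processor is used is at most
\begin{equation}
  \label{eq:stays}
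  \ceil{Ew/p}<Ew/p+1\leq E/2 .
\end{equation}

The last $2E$ moves lead from $A_{E-1}$ to $Z$. By \eqref{eq:w}, we
have $E(p-2w)\geq 2p\geq w$. Hence there are sets
$A_{E-1}=B_0,B_1,\ldots,B_E=Z$ of size $w$, each obtained from the
previous one by exchanging at most $p-2w$ processors (possibly none).
Then $|B_{e-1}\cup B_e|\leq p-w$, so some set $C_e$ of $w$ processors
is disjoint from both. We move from $B_{e-1}$ to $C_e$ and on to
$B_e$, and use the final placement in the very last move. We call the
result the \emph{counterflow exclusive scan} algorithm, and list its
steps as Algorithm~\ref{alg:counterflow}.

\begin{algorithm}
  \caption{The counterflow exclusive scan algorithm, as a schedule for
    all $p$ processors. Processor $r$ computes $P_r$, with one
    application of $\oplus$ per round, during a stay $e$ with
    $r\notin A_e$.}
  \label{alg:counterflow}
  \begin{algorithmic}
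    \Procedure{CounterflowExScan}{$V,W,\oplus$}
    \State Hypercube exchange of the inputs in each cell
    \Comment{First phase, $a$ rounds}
    \State Form $K$ bundles with lanes of width $1$ on $A_0$
    \For{$e=0,\ldots,E-1$} \Comment{Second phase, $M$ rounds}
    \State Double all lanes in each round of stay $e$
    \If{$e<E-1$}
    \State Move all bundles from $A_e$ to $A_{e+1}$
    \EndIf
    \EndFor
    \For{$e=1,\ldots,E$}
    \State Move all bundles from $B_{e-1}$ to $C_e$, and then to $B_e$
    \EndFor
    \State Hypercube exchange of the claimed windows in each $G_c$
    \Comment{Third phase, $a$ rounds}
    \State $W_r\gets Q_{\floor{r/N}}\oplus P_r$ on each processor $r>0$
    \Comment{$Q_0$ is empty}
    \EndProcedure
  \end{algorithmic}
\end{algorithm}

The algorithm takes $a+M+a=q$ rounds. A processor applies $\oplus$ at
most $3a$ times for the two hypercube exchanges, for $P_r$ and for
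$W_r$. It does so at most $6ER=O(\lambda^{5/6})$ times for the moves.
By \eqref{eq:w} and \eqref{eq:stays}, doubling during the stays
accounts for at most
\[
  \Bigl(\frac{Ew}{p}+1\Bigr)\Bigl(\frac{H}{E}+1\Bigr)
  \leq\Bigl(\frac{\rho}{2}+\frac{2}{E}\Bigr)\lambda+E+1
  =\frac{\rho\lambda}{2}+O(\lambda^{5/6})
\]
applications. The same counts bound the messages that it sends and the
messages that it receives. By \eqref{eq:stays}, it is idle during some
stay, and this stay has more than $a$ rounds, which is enough to
compute $P_r$ with one application per round.

Finally, if $\rho<\lambda^{-1/6}$, we run the algorithm with the
smaller number $\hat q$ of rounds for which
$\lambda^{-1/6}\leq p/2^{\hat q}<2\lambda^{-1/6}$. For large $p$, this
satisfies \eqref{eq:slack}, and all counts are $O(\lambda^{5/6})$. We
have proved the following theorem.

\begin{theorem}
  \label{thm:upper}
  Let $p$ be sufficiently large and $p\leq(1-\lambda^{-1/6})2^q$. For
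  every associative operator $\oplus$, the exclusive scan can be
  computed in at most $q$ one-ported rounds with one vector per
  message, such that for every processor the load, the number of
  messages sent, and the number of messages received are each at most
  \[
    \frac{p}{2^{q+1}}\log_2 p+O(\log^{5/6}p),
  \]
  with an absolute implied constant. No processor applies $\oplus$
  before the first round, more than once between two rounds, or more
  than twice after the last round.
\end{theorem}

The second phase can reach any final placement, so the groups need not
be the cells. Suppose that $W_r$ is wanted at processor $\pi(r)$, for
a given permutation $\pi$. We replace each $G_c$ by $\pi(G_c)$, and it
only remains to bring $P_r$ to $\pi(r)$. By \eqref{eq:stays}, each of
the processors $r$ and $\pi(r)$ is used in fewer than half of the
stays, so both are idle in some stay. Processor $r$ computes $P_r$
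during this stay and, unless $\pi(r)=r$, sends it in the last round of
the stay. Every processor sends and receives at most one such message,
so no port is used twice. For the inclusive scan, we use
$P_r\oplus V_r$ instead of $P_r$, which takes at most $a$ applications
and still fits into the stay.

\begin{corollary}
  \label{cor:permuted}
  Under the same assumptions on $p$ and $q$, Theorem~\ref{thm:upper}
  holds for both the inclusive and the exclusive scan with $W_r$
  delivered to processor $\pi(r)$, for any permutation $\pi$ fixed in
  advance.
\end{corollary}

\section{Lower Bounds}
\label{sec:lower}

We now compare Algorithm~\ref{alg:counterflow} with all other
schedules. In this section, a message may carry any number of vectors.
The algorithm need only be correct for one \emph{non-degenerate}
operator, by which we mean that $V_0\oplus\cdots\oplus V_{r-1}$
depends on each of its $r$ arguments, for every $r$. Addition, maximum
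and bitwise exclusive or are examples, so commutativity, idempotence
and cancellation may all be exploited. The argument combines the usual
bound on the spread of information with the path length bound for
binary trees.

Consider a directed acyclic graph with in-degrees at most two,
distinct sources $v_0,\ldots,v_{p-1}$, and nodes $o_1,\ldots,o_{p-1}$
such that $o_r$ is reachable from $v_i$ whenever $i<r$. Call a node
$g$ of in-degree two a \emph{merge}. Let $\alpha(g)$ be the number of
$v_i$ from which $g$ is reachable, and let $\beta(g)$ be the number of
$r$ for which $o_r$ is reachable from $g$, where paths of length zero
count.

Fix $r$. For every node other than $o_r$ from which $o_r$ is
reachable, select one outgoing edge on a path to $o_r$. Following the
selected edges from $v_0,\ldots,v_{r-1}$ gives a tree with root $o_r$,
with $r$ leaves, and with at most two children per node. Let $d_i$ be
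the number of nodes with two children on the path from $v_i$ to the
root. Then $\sum_{i<r}2^{-d_i}=1$, and so
$\sum_{i<r}d_i\geq r\log_2 r$ by convexity. A node $g$ with two
children is a merge, and it contributes at most $\alpha(g)$ to this
sum. It occurs in the trees of at most $\beta(g)$ values of $r$.
Summing over $r$, and using the convexity of $x\log_2 x$, we get
\begin{equation}
  \label{eq:merges}
  \sum_{\text{merges }g}\alpha(g)\beta(g)\geq\sum_{r=1}^{p-1}r\log_2 r
  \geq(p-1)\,\frac{p}{2}\log_2\frac{p}{2}.
\end{equation}

We apply \eqref{eq:merges} to two graphs. In the first, the nodes are
the inputs and the applications of $\oplus$, each application has an
edge from each of its two operands, and $o_r$ is the node that yields
$W_r$. The required paths exist because $\oplus$ is non-degenerate.
Let $g$ be an application performed when exactly $k$ rounds have been
completed. A processor receives at most one message per round, so
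$\alpha(g)\leq 2^k$. It also sends at most one message per round, so
$g$ can influence at most $2^{q-k}$ processors. The results lie on
distinct processors, and hence $\beta(g)\leq 2^{q-k}$.

In the second graph, the nodes are the pairs $(r,k)$ with $0\leq r<p$
and $0\leq k\leq q$, with $v_r=(r,0)$ and $o_r=(r,q)$. For $k\geq 1$,
node $(r,k)$ has an edge from $(r,k-1)$, and another from $(f,k-1)$ if
$r$ receives from $f\neq r$ in round $k$. The merges now correspond to
the messages, and the same two bounds hold for $g=(r,k)$. In both
graphs, every term on the left of \eqref{eq:merges} is therefore at
most $2^q$, which gives the following theorem.

\begin{theorem}
  \label{thm:lower}
  Let $p\geq 2$ and let $\oplus$ be non-degenerate. Every one-ported
  exclusive scan algorithm with $q$ rounds performs in total at least
  \[
    \frac{p(p-1)(\log_2 p-1)}{2^{q+1}}
  \]
  applications of $\oplus$, and sends at least as many messages. This
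  holds for messages of any length.
\end{theorem}

Dividing by $p$ gives an average of at least $\rho\lambda/2-O(1)$,
which matches Theorem~\ref{thm:upper}.

\begin{corollary}
  \label{cor:tight}
  Let $p$ be sufficiently large, $p\leq(1-\lambda^{-1/6})2^q$, and
  $\oplus$ associative and non-degenerate. Among the exclusive scan
  algorithms with at most $q$ rounds, the smallest possible maximum
  load and the smallest possible average load are both
  $p\,2^{-q-1}\log_2 p\pm O(\log^{5/6}p)$. The same holds for the
  number of messages sent or received by a processor.
\end{corollary}

The error term is of lower order whenever $q=\log_2 p+O(1)$.
Table~\ref{tab:rates} evaluates the corollary for the numbers of
rounds used by the earlier algorithms.

\begin{table}
  \caption{Maximum load divided by $\log_2 p$, up to $o(1)$ terms, for
    the doubling algorithms of~\cite{Traff25,Traff26} and for an
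    optimal algorithm with the same number of rounds. The optimum
    $\rho/2$ varies with $p$ over the range shown. The first two rows
    apply to all large $p$, and the last to those
    satisfying~\eqref{eq:slack}.}
  \label{tab:rates}
  \begin{center}
    \begin{tabular}{llcc}
      \toprule
      Rounds $q$ & Earlier algorithm & Its load & Optimal load \\
      \midrule
      $\ceil{\log_2(p-1)}+1$ & $1$-doubling & $1$ & $1/8$ to $1/4$ \\
      $\ceil{\log_2(p-1)+\log_2\frac43}$ & $123$-doubling & $1$ & $3/16$ to $3/8$ \\
      $\ceil{\log_2 p}$ & $q'$-doubling, best $q'$ & $1$ & $1/4$ to $1/2$ \\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

It remains to see that the condition on $p$ cannot simply be dropped.
The message that processor $p-1$ receives in round $k$ depends on at
most $2^{k-1}$ inputs, and its result depends on the $p-1$ inputs of
the other processors. In particular, $p-1\leq 2^q-1$, so
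$\ceil{\log_2 p}$ rounds are needed also for the exclusive scan.
Suppose that this processor has load $h$. A value computed with at
most $h$ binary operations is built from at most $h+1$ given vectors,
so the result uses the messages of at most $h+1$ rounds. If $h<q$,
this gives
\[
  p-1\leq 2^{q-1}+\cdots+2^{q-h-1}=2^q-2^{q-h-1}.
\]
Solving for $h$ proves the following bound, which is trivial for
$h\geq q$.

\begin{proposition}
  \label{prop:last}
  In every one-ported exclusive scan algorithm with $q$ rounds for
  $p\geq 2$ processors and a non-degenerate operator, processor $p-1$
  has load at least $q-1-\log_2(2^q-p+1)$.
\end{proposition}

For $p=2^q$, the last processor thus needs $q-1$ applications. More
generally, the formula of Corollary~\ref{cor:tight} fails for the
maximum load when $2^q-p\leq p^{\gamma}$ for a constant $\gamma<1/2$.

\section{Summary}

We determined the number of applications of $\oplus$, and of messages,
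that a processor needs for a one-ported exclusive scan in $q$ rounds.
For $p\leq(1-(\log_2 p)^{-1/6})2^q$, it is $p\,2^{-q-1}\log_2 p$ up to
an additive $O(\log^{5/6}p)$. For almost all $p$, a round-optimal scan
therefore needs asymptotically at most half an application per
processor and round, whereas for $p=2^q$ the last processor needs
$q-1$ applications.

Our results leave the narrow range $(1-(\log_2 p)^{-1/6})2^q<p\leq 2^q$
open. We do not know whether the larger of the bounds from
Theorem~\ref{thm:lower} and Proposition~\ref{prop:last} gives the
maximum load there asymptotically, nor whether an average load of
$(\frac12+o(1))q$ is possible for $p=2^q$. It would also be useful to
know how much of the saving can be had for realistic numbers of
processors.

\end{document}
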